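# Minimax $\mathbb L^p$ rates for the derivatives of a regression function from biased data under an unconditional moment bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the $m$th derivative of a regression function from biased data when the response is only known to have a bounded unconditional moment of order $\kappa>1$. The weight is of order $(1+|y|)^a$, with $a<2$ and $a\le\kappa$, and the unknown design density is bounded away from zero and infinity. We find the order of the minimax $\mathbb L^p$ risk over Besov balls $B^s_{q,r}$ with $s>1/q$, apart from a logarithmic gap in one boundary case. For $a=0$ and $\kappa=p\ge2$, the linear rate of Chaubey, Chesneau and Navarro is minimax among all estimators, even when $q<p$. Over Hölder balls, the classical rate holds above, and fails below, the threshold $\kappa=(2-a)\max\{1,ps/(2s+2m+1)\}$. For direct data with $2\le\kappa<p$, linear estimators lose a power of $n$ over Hölder balls.

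**AMS 2000 subject classifications:** 62G08, 62G20, 62C20.

**Keywords and phrases:** Biased data, Derivative estimation, Minimax lower bounds, Moment conditions, Linear estimators, Besov balls.

## 1. Problem statement

Let $(U,V)$ have an unknown density $g$ on $[0,1]\times\mathbb R$. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. with density
$$f(x,y)=\frac{w(x,y)g(x,y)}{\mu},\qquad \mu=\mathbb E(w(U,V)),$$
where the weight $w>0$ is known. We write $h$ for the density of $U$ and $\varphi(x)=\mathbb E(V|U=x)$. For $1\le p<\infty$ and an integer $m\ge0$, the risk of an estimator $\hat u$ of $\varphi^{(m)}$ is
$$R(\hat u,g)=\Big(\mathbb E\|\hat u-\varphi^{(m)}\|_p^p\Big)^{1/p}.$$

For $m=0$, this model has been treated by local polynomials (Cristóbal and Alcalá, 2000; Wu, 2000) and by wavelets (Chesneau and Shirazi, 2014; Kou and Liu, 2017). Chaubey *et al.* (2017) considered derivatives $\varphi^{(m)}\in B^s_{q,r}(M)$. For known $h$, their linear wavelet estimator has risk at most of order
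$$n^{-s_*/(2s_*+2m+1)},\qquad s_*=s-(1/q-1/p)_+. \tag{1.1}$$
For unknown $h$ they obtain a slower rate. They assume that $w$ is bounded above and below, and that the conditional moment of order $2p$ of $V$ is bounded uniformly in $x$. We ask how far this moment condition can be weakened, and when (1.1) can be improved.

The minimax rates under homogeneous light-tailed noise are classical (Stone, 1982; Nemirovski, 1985; Donoho *et al.*, 1995). There, linear estimators are optimal for $q\ge p$ and suboptimal for $q<p$. The closest results we know under weak moments take the errors to be identically distributed (Averkamp and Houdré, 2005; Han and Wellner, 2019) or bound their conditional variance (Kuchibhotla and Patra, 2022). See also Li and Neykov (2026) for recent minimax results with heavy tails. The unconditional bound $\mathbb E|V|^\kappa\le L$ behaves differently, because it lets an interval of length $\delta$ carry noise of size $\delta^{-1/\kappa}$.

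We make three contributions. First, we determine the minimax rate under this bound, for $s>1/q$, weights of order $(1+|y|)^a$, and $h$ bounded above and below (Subsection 3.1 gives the ranges of the parameters). A logarithmic gap remains in one boundary case. For $a=0$ and $\kappa\ge2$, the exponent of $1/n$ is
$$\min\left\{\frac{s}{2s+2m+1},\ \frac{s-1/q+1/p}{2(s-1/q+1/\kappa)+2m+1}\right\}.$$
Thus (1.1) is minimax for every $q$ when $\kappa=p\ge2$, and there is an elbow even for $q=\infty$. Second, for direct data with a uniform design and $2\le\kappa\le p$, we find the best rate of linear estimators. Third, we show by an example that no estimator is optimal both for inhomogeneous functions with bounded responses and for Hölder functions with two moments.

Section 2 collects the tools, Section 3 states the results, and Section 4 proves them.

## 2. Preliminaries

Throughout, $c$ and $C$ are positive constants that may depend on the fixed parameters, but not on $n$, $g$ or the resolution level. We write $A\asymp B$ if $cB\le A\le CB$, and $[t]$ for the integer part of $t$.

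### 2.1. Wavelet basis and Besov balls

We use the basis of Cohen *et al.* (1993) on $[0,1]$, built from a Daubechies wavelet $\psi$ of regularity greater than $s+m$. The ball $B^s_{q,r}(M)$, $1\le q,r\le\infty$, consists of the functions $u$ for which
$$\Big\|\Big(2^{j(s+1/2-1/q)}\big\|(\langle u,\psi_{j,k}\rangle)_k\big\|_{\ell^q}\Big)_j\Big\|_{\ell^r}$$
plus the $\ell^q$ norm of the coarse coefficients is at most $M$. This norm is equivalent to the usual Besov norm. We call $B^s_{\infty,\infty}(M)$ a Hölder ball.

Since $\psi$ has at least $m$ vanishing moments, $\psi=\Psi^{(m)}$ for a bounded function $\Psi$ supported in the same interval.

### 2.2. Piecewise polynomials

Let $\mathcal I_j$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-j}$. Let $S_j$ be the space of functions that are polynomials of degree at most $m+[s]$ on each $I\in\mathcal I_j$. The following facts are standard (DeVore and Lorentz, 1993).

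**Lemma 2.1.** *(i) For $u\in S_j$ and $1\le p'\le\infty$, we have $\|u\|_p\le C2^{j(1/p'-1/p)_+}\|u\|_{p'}$.*

*(ii) If $u\in B^s_{q,r}(M)$, its $\mathbb L^q$ distance to the piecewise polynomials of degree at most $[s]$ on $\mathcal I_j$ is at most $C2^{-js}b_j$, where $\|(b_j)\|_{\ell^r}\le1$.*

### 2.3. Median of means

Split i.i.d. variables $\xi_1,\dots,\xi_n$ into $2K+1$ groups of size $[n/(2K+1)]$, and let $\hat\xi$ be the median of the group means. This device is due to Nemirovsky and Yudin (1983). For infinite variance, see Bubeck *et al.* (2013).

**Lemma 2.2.** *Let $1<\beta\le2$, $1\le P\le K$ and $n\geq 2K+1$. Then*
$$\big(\mathbb E|\hat\xi-\mathbb E\xi_1|^P\big)^{1/P}\le Ce,\qquad e=n^{-(1-1/\beta)}(\mathbb E|\xi_1|^\beta)^{1/\beta}.$$

Indeed, by the inequality of von Bahr and Esseen (1965), a group mean deviates by more than $te$ with probability at most $Ct^{-\beta}$. The median does so only if $K+1$ groups do, which has probability at most $Ct^{-\beta(K+1)}$. Integrating in $t$ gives the lemma.

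## 3. Results

### 3.1. Assumptions

Fix $a<2$ and $\kappa>1$ with $\kappa\ge a$. The weight is measurable and satisfies, for some $c_2,C_2>0$,
$$c_2(1+|y|)^a\le w(x,y)\le C_2(1+|y|)^a.$$
Let $\mathcal G$ be the class of densities $g$ such that:

- $\mathbb E|V|^\kappa\le L$, where $L\ge1$;
- $c_3\le h\le C_3$, where $0<c_3\le1\le C_3$;
- $\varphi^{(m)}\in B^s_{q,r}(M)$, where $s>1/q$ and $M>0$.

The minimax risk is $\mathcal R_n=\inf_{\hat u}\sup_{g\in\mathcal G}R(\hat u,g)$. All bounds below are for $n$ large enough.

The parameters $a$ and $\kappa$ act on the rate only through an effective number of moments,
$$\rho=\begin{cases}2\kappa/(2-a)&\text{if }\kappa+a\ge2,\\ (\kappa-a)/(1-a)&\text{if }\kappa+a<2.\end{cases}$$
We have $\rho\ge2$ in the first case and $1<\rho<2$ in the second. Also, $\rho=\kappa$ for $a=0$ and $\rho=2\kappa$ for $a=1$. Set
$$\beta=\min(\rho,2),\qquad\alpha=1-1/\beta,\qquad\gamma=m+\alpha,$$
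$$\theta=\frac{s}{s+\gamma},\qquad\theta'=\frac{s-1/q+1/p}{s-1/q+1/\rho+\gamma},\qquad\frac1{p_0}=\frac\theta\rho+\frac{1-\theta}q.$$
Then $\theta'-\theta$ has the sign of $p_0-p$. We call the case $p=p_0$, $q\ne\rho$ *critical*, and define
$$v_n=\begin{cases}n^{-\alpha\theta}(\log n)^{(1-\theta)(1/q-1/r)_+}&\text{in the critical case},\\ n^{-\alpha\min(\theta,\theta')}&\text{otherwise}.\end{cases}$$

### 3.2. Lower bound

**Theorem 3.1.** *Under the assumptions of Subsection 3.1, $\mathcal R_n\ge cv_n$. The bound remains true if it is known that $h\equiv1$ and that $\varphi$ vanishes outside $[1/4,3/4]$.*

The least favourable laws have responses of both signs. We make no claim for the subclass with $V\ge0$.

### 3.3. Estimation of $\varphi^{(m)}$ with unknown $h$

For $I\in\mathcal I_j$, let $e_I$ be the vector of Legendre polynomials on $I$ of degree at most $m+[s]$. They are extended by zero and normalized so that $2^j\int e_Ie_I^\top$ is the identity. Put
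$$G_I=\mathbb E\left(\frac{2^je_I(X_1)e_I(X_1)^\top}{w(X_1,Y_1)}\right),\qquad B_I=\mathbb E\left(\frac{2^je_I(X_1)Y_1}{w(X_1,Y_1)}\right),\qquad c_I=G_I^{-1}B_I.$$
We show in Section 4 that $|c_I|\le M_0$ for a constant $M_0$.

Estimate each entry of $G_I$ and $B_I$ by a median of means with $K=\lceil p\rho\rceil$. Let $\hat c_I$ be the shortest minimizer of $|\hat G_Iz-\hat B_I|$ over $|z|\le M_0$. On $I$, define
$$u_j=(e_I^\top c_I)^{(m)},\qquad\hat u_j=(e_I^\top\hat c_I)^{(m)}.$$
The details are $d_j=u_j-u_{j-1}$ and $\hat d_j=\hat u_j-\hat u_{j-1}$, with $u_{-1}=\hat u_{-1}=0$. The local noise level is measured by
$$\nu(x)^\beta=\int_{\mathbb R}\frac{(1+|y|)^\beta}{w(x,y)^{\beta-1}}g(x,y)dy,\qquad \nu_j(x)^\beta=2^j\int_I\nu^\beta\quad(x\in I\in\mathcal I_j).$$

**Proposition 3.1.** *There are constants $M_1$ and $C$ such that, for all $g\in\mathcal G$ and $j\ge0$:*

*(i) $\|\nu_j\|_\rho\le\|\nu\|_\rho\le C$;*

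*(ii) $\|d_j\|_q\le M_12^{-js}b_j$ with $\|(b_j)\|_{\ell^r}\le1$, and $\|u_j-\varphi^{(m)}\|_p\le C2^{-js_*}$;*

*(iii) $\big(\mathbb E|\hat u_j(x)-u_j(x)|^{p\rho}\big)^{1/(p\rho)}\le Cn^{-\alpha}2^{j\gamma}\nu_j(x)$ for all $x$.*

With $J=[\log_2n]$, our estimator is
$$\tilde u=\sum_{j=0}^J\tilde d_j. \tag{3.1}$$
Outside the critical case, $\tilde d_j$ is the point of $\{u\in S_j:\|u\|_q\le M_12^{-js}\}$ nearest to $\hat d_j$ in $\mathbb L^\rho$.

In the critical case, let $\ell=(J+1)^{(1/q-1/r)_+}$. Let $\ell'=1$ if $\rho>2$, and $\ell'=(J+1)^{1/\rho}$ if $\rho\le2$. Define $\zeta_j>0$ and $\tau_j$ by
$$\tau_j=M_1\ell\,2^{-js}\zeta_j^{1/q}=\ell'n^{-\alpha}2^{j\gamma}\zeta_j^{1/\rho}. \tag{3.2}$$
With $\operatorname{clip}_\tau(t)=\max(-\tau,\min(t,\tau))$, set pointwise
$$\tilde d_j=\operatorname{clip}_{\tau_j}(\hat d_j)\ \text{ if }\rho<q,\qquad\tilde d_j=\hat d_j-\operatorname{clip}_{\tau_j}(\hat d_j)\ \text{ if }q<\rho.$$
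The second rule is soft thresholding. The first reduces the large details instead, because the noise is then more concentrated than the signal.

**Theorem 3.2.** *Under the assumptions of Subsection 3.1, the estimator (3.1) satisfies $\sup_{\mathcal G}R(\tilde u,g)\le Cv_n$, except in the critical case with $\rho\le2$. In that case it satisfies $\sup_{\mathcal G}R(\tilde u,g)\le Cv_n(\log n)^{\theta/\rho}$.*

We do not know whether the extra factor is needed in the exceptional case. The next corollary compares the minimax rate with (1.1).

**Corollary 3.1.** *Suppose that the assumptions of Subsection 3.1 hold.*

*(i) Let $p\ge2$. If $\rho=p$, then $\mathcal R_n$ is of order (1.1) for all $q$ and $r$. If $q<p$, then $\mathcal R_n$ is smaller than (1.1) by a power of $n$ when $\rho>p$, and larger by a power of $n$ when $\rho<p$.*

*(ii) Let $q=r=\infty$, and exclude the single case $\kappa=2-a$, $p=2+(2m+1)/s$. Then $\mathcal R_n\asymp n^{-s/(2s+2m+1)}$ if and only if*
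$$\kappa\ge(2-a)\max\left\{1,\frac{ps}{2s+2m+1}\right\}.$$

**Remark 3.1.** The assumptions of Chaubey *et al.* (2017) allow us to take $a=0$ and $\rho=\kappa=2p$. For $s>1/q$, Theorem 3.2 then gives (1.1) when $q\ge p$, and a faster rate when $q<p$. It requires no smoothness of $h$, so the loss in their Theorem 3.3 is avoidable. This last feature is the familiar design adaptivity of local polynomial fits.

### 3.4. Linear estimators

Let $w\equiv1$. Call an estimator *linear* if it equals $\sum_iA_iY_i$, where the functions $A_i\in\mathbb L^p([0,1])$ depend only on $X_1,\dots,X_n$. Both estimators of $\varphi^{(m)}$ in Chaubey *et al.* (2017) then have this form.

If $\kappa<p$, every linear estimator that is not almost surely zero has $\sup_{\mathcal G}R=\infty$. To see this, take $V$ symmetric and independent of $U$, with $\mathbb E|V|^p=\infty$. We therefore use the weaker risk $\mathbb E\|\cdot\|_p$.

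**Theorem 3.3.** *Let $w\equiv1$ and $2\le\kappa\le p$, and let $\mathcal G_1=\{g\in\mathcal G:h\equiv1\}$. Then*
$$\inf_{\hat u\ \mathrm{linear}}\ \sup_{\mathcal G_1}\mathbb E\|\hat u-\varphi^{(m)}\|_p\asymp n^{-s_*/(2s_*+2m+1+2/\kappa-2/p)}.$$
*For $\kappa=p$, the same holds for the risk $R$.*

So linear estimators are minimax over $\mathcal G_1$ for every $q$ when $\kappa=p$. For $\kappa<p$ and $q=\infty$, their exponent is smaller than both $s/(2s+2m+1)$ and $(s+1/p)/(2s+2m+1+2/\kappa)$. By Theorem 3.2, they then lose a power of $n$ over Hölder balls.

### 3.5. An obstruction to adaptation

The estimator (3.1) uses the values of $q$ and $\kappa$. Some such knowledge is necessary.

**Proposition 3.2.** *Let $a=0$. For each large $n$ there are $g_0,g_1\in\mathcal G$, with $\varphi\equiv0$ under $g_0$ and $|V|\le1$ under $g_1$, such that every estimator satisfies*
$$R(\hat u,g_0)+R(\hat u,g_1)\ge c\,n^{-(1-1/\kappa)(s-1/q+1/p)/(s-1/q+m+1)}.$$

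For example, take $m=0$, $p=2$ and $s>1$. Theorem 3.2 gives the rate $n^{-s/(2s+1)}$ over Hölder balls with two moments. Applied with a large $\kappa$, it gives the same rate over $B^s_{1,r}(M)$ with $|V|\le1$. By Proposition 3.2 with $q=1$ and $\kappa=2$, every estimator has maximal risk at least $cn^{-(2s-1)/(4s)}$ on one of these two classes. This is slower by a power of $n$.

## 4. Proofs

On $\mathcal G$ we have $c\le\mu\le C$. For $a\ge0$ this follows from $a\le\kappa$, and for $a<0$ from Jensen's inequality. Since $s>1/q$, we have $\|\varphi^{(m)}\|_\infty\le C$. Together with $\|\varphi\|_1\le\mathbb E|V|/c_3$, this gives $\|\varphi\|_\infty\le C$.

Let $f,f'$ be the biased versions of $g,g'\in\mathcal G$. Normalizing $\sqrt{wg}$ and $\sqrt{wg'}$ in $\mathbb L^2$ gives
$$\iint(\sqrt f-\sqrt{f'})^2\le\frac4\mu\iint w(\sqrt g-\sqrt{g'})^2.$$
By Le Cam's inequality (Tsybakov, 2009, Chapter 2), it follows that
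$$\iint w(\sqrt g-\sqrt{g'})^2\le\frac Cn\quad\Longrightarrow\quad\int\min(f^{\otimes n},f'^{\otimes n})\ge c. \tag{4.1}$$
We write $\chi_0$ for the uniform density on $[-1/2,1/2]$, $\chi_T$ for the uniform density on $[T/2,3T/2]$, and $\chi_{-T}$ for its reflection.

**Proof of Theorem 3.1.** We use Assouad's method, placing large noise only where the signal is perturbed. For $\rho<2$, the local construction adapts the rare-outlier example for the estimation of a mean (see Devroye *et al.*, 2016).

**Lemma 4.1.** *There is $c_0>0$ with the following property. For each $n$, let $\mathcal J$ be a finite set of levels, with $\min\mathcal J\to\infty$. For $j\in\mathcal J$, let $2^j\eta_j$ be a positive integer, let $\sigma_j\ge1$, and put $t_j=\sigma_jn^{-\alpha}2^{j\gamma}$. If*
$$\sum_{j\in\mathcal J}\eta_j\sigma_j^\rho\le c_0,\qquad\big\|(2^{js}t_j\eta_j^{1/q})_{j\in\mathcal J}\big\|_{\ell^r}\le C, \tag{4.2}$$
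*then $\mathcal R_n^p\ge c\sum_{j\in\mathcal J}t_j^p\eta_j$. The bound holds on the subclass described in Theorem 3.1.*

*Proof of the lemma.* Since $\sum\eta_j\le c_0$, for small $c_0$ we can select $2^j\eta_j$ wavelets at each level $j\in\mathcal J$ so that all the supporting intervals $I_{j,k}$ are disjoint and lie in $[1/4,3/4]$. For signs $\omega=(\omega_{j,k})$, let
$$\varphi_\omega(x)=c_1\sum_{j,k}\omega_{j,k}\varepsilon_j\Psi(2^jx-k),\qquad\varepsilon_j=2^{-jm}t_j=\sigma_j(2^j/n)^\alpha.$$
For small $c_1$, (4.2) gives $\varphi_\omega^{(m)}\in B^s_{q,r}(M)$, and $|\varphi_\omega|\le\varepsilon_j$ on $I_{j,k}$. It also gives $t_j\le C2^{-j(s-1/q)}$. Hence $\varepsilon_j\le1$ for large $n$, and therefore $2^j\le n$.

*Choice of the noise.* Define
$$\begin{aligned}T_j&=\sigma_j^{2/(2-a)},&\pi_j&=1,&&\text{if }\kappa+a\ge2,\\ T_j&=(n2^{-j}\sigma_j^\rho)^{1/(\kappa-a)},&\pi_j&=2^j/(nT_j^a),&&\text{if }\kappa+a<2.\end{aligned}$$
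In the second case $\pi_jT_j=\varepsilon_j$. In both cases, substitution shows that
$$T_j\ge1,\quad\pi_j\le1,\quad\varepsilon_j\le\pi_jT_j,\quad\pi_jT_j^\kappa=\sigma_j^\rho,\quad\frac{2^{-j}\varepsilon_j^2T_j^{a-2}}{\pi_j}=\frac1n. \tag{4.3}$$
For $x\in I_{j,k}$, set
$$g_\omega(x,\cdot)=(1-\pi_j)\chi_0+\frac{\pi_j}2\Big(1+\frac{\varphi_\omega(x)}{\pi_jT_j}\Big)\chi_{T_j}+\frac{\pi_j}2\Big(1-\frac{\varphi_\omega(x)}{\pi_jT_j}\Big)\chi_{-T_j}.$$
For all other $x$, set $g_\omega(x,\cdot)=\chi_0$. This is a density with $h\equiv1$ and regression function $\varphi_\omega$. For small $c_0$,
$$\mathbb E|V|^\kappa\le2^{-\kappa}+C\sum_j\eta_j\sigma_j^\rho\le1,$$
so $g_\omega\in\mathcal G$.

*Lower bound for the risk.* Suppose that $\omega$ and $\omega'$ differ only at $(j,k)$. The two densities then differ only where $x\in I_{j,k}$ and $1+|y|\asymp T_j$. Since $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$ for $|t|\le1$, (4.3) yields
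$$\iint w(\sqrt{g_\omega}-\sqrt{g_{\omega'}})^2\le C2^{-j}T_j^a\pi_j\Big(\frac{\varepsilon_j}{\pi_jT_j}\Big)^2=\frac Cn.$$
Moreover, for any function $\hat u$,
$$\int_{I_{j,k}}|\hat u-\varphi_\omega^{(m)}|^p+\int_{I_{j,k}}|\hat u-\varphi_{\omega'}^{(m)}|^p\ge c\,t_j^p2^{-j}.$$
By (4.1), the expected loss on $I_{j,k}$, averaged over $\omega$, is at least $ct_j^p2^{-j}$. Summing over the intervals proves the lemma.

We now apply it to three configurations.

*Many intervals at one level.* Take $2^j\asymp n^{\alpha/(s+\gamma)}$, $\eta_j=2^{-j}[c_02^j]$ and $\sigma_j=1$. Then $t_j\asymp2^{-js}$ and (4.2) holds. Hence $\mathcal R_n\ge cn^{-\alpha\theta}$.

*A single interval.* Take $2^j\asymp n^{\alpha/(s-1/q+1/\rho+\gamma)}$, $\eta_j=2^{-j}$ and $\sigma_j=(c_02^j)^{1/\rho}$. Then $t_j\asymp2^{-j(s-1/q)}$ and (4.2) holds. Hence $\mathcal R_n\ge cn^{-\alpha\theta'}$.

*Many levels.* It remains to treat the critical case with $r>q$. Define real numbers $j',j''$ by
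$$2^{j'}=n^{\alpha/(s+\gamma)},\qquad2^{j''}=n^{\alpha/(s-1/q+1/\rho+\gamma)}.$$
Let $\mathcal J$ consist of the integers in the middle third of the interval between them. Since $q\ne\rho$, its cardinality $H$ is of order $\log n$. Define $\eta_j$ by
$$n^{-\alpha}2^{j(s+\gamma)}\eta_j^{1/q-1/\rho}=H^{1/\rho-1/r}.$$
Up to $O(\log\log n)$, $\log_2\eta_j$ is the affine function of $j$ that equals $0$ at $j'$ and $-j''$ at $j''$. Thus $\eta_j\le n^{-c}$ and $2^j\eta_j\ge n^c$ on $\mathcal J$. We may therefore round $2^j\eta_j$ to an integer and take $\sigma_j=(c_0/(H\eta_j))^{1/\rho}\ge1$. Then
$$t_j\eta_j^{1/\rho}\asymp H^{-1/\rho}n^{-\alpha}2^{j\gamma},\qquad t_j\eta_j^{1/q}\asymp H^{-1/r}2^{-js},$$
and (4.2) holds. Raise these relations to the powers $\theta$ and $1-\theta$ and multiply. Since $p=p_0$ and $\theta\gamma=(1-\theta)s$, we obtain $t_j\eta_j^{1/p}\asymp n^{-\alpha\theta}H^{-\theta/\rho-(1-\theta)/r}$. The lemma gives
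$$\mathcal R_n\ge cn^{-\alpha\theta}H^{(1-\theta)(1/q-1/r)}.\qquad\square$$

**Proof of Proposition 3.1.** (i) In both cases of the definition of $\rho$, the number $b=a+\beta(1-a)$ equals $\min(\kappa,2-a)$, and $\rho/\beta=\kappa/b\ge1$. By Jensen's inequality and $h\le C_3$,
$$\nu(x)^\rho\le C\Big(\int(1+|y|)^bg(x,y)dy\Big)^{\kappa/b}\le C\int(1+|y|)^\kappa g(x,y)dy.$$
Integrating in $x$ gives $\|\nu\|_\rho\le C$. Jensen's inequality on each $I\in\mathcal I_j$ gives $\|\nu_j\|_\rho\le\|\nu\|_\rho$.

(ii) By the form of $f$,
$$G_I=\frac{2^j}\mu\int_Ie_Ie_I^\top h,\qquad B_I=\frac{2^j}\mu\int_Ie_I\varphi h.$$
The eigenvalues of $G_I$ are thus at least $c_3/\mu\ge c$, and $|c_I|\le M_0$ for a constant $M_0$. Also $e_I^\top c_I=\Pi_I\varphi$, where $\Pi_I$ is the projection in $\mathbb L^2(I,h\,dx)$ onto the polynomials of degree at most $m+[s]$. The same formulas and Hölder's inequality give, for any $u$,
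$$\|(\Pi_Iu)^{(m)}\|_{\mathbb L^q(I)}\le C2^{jm}\|u\|_{\mathbb L^q(I)}.$$

Choose a polynomial $Q$ such that $Q^{(m)}$ is a best $\mathbb L^q(I)$ approximation of $\varphi^{(m)}$ of degree at most $[s]$. Fix its lower coefficients so that the derivatives of $\varphi-Q$ of order below $m$ vanish at the left end of $I$. Then
$$\|\varphi-Q\|_{\mathbb L^q(I)}\le2^{-jm}\|\varphi^{(m)}-Q^{(m)}\|_{\mathbb L^q(I)}.$$
Since $\Pi_IQ=Q$, it follows that $\|u_j-\varphi^{(m)}\|_{\mathbb L^q(I)}\le C\|\varphi^{(m)}-Q^{(m)}\|_{\mathbb L^q(I)}$. Lemma 2.1(ii) and the triangle inequality give the bound on $\|d_j\|_q$. Lemma 2.1(i) then gives $\|u_j-\varphi^{(m)}\|_p\le\sum_{l>j}\|d_l\|_p\le C2^{-js_*}$.

(iii) Let $x\in I$. Each entry of $G_I$ or $B_I$ is the mean of a variable $\xi$ with
$$|\xi|\le C2^j\mathbf 1_I(X_1)\frac{1+|Y_1|}{w(X_1,Y_1)},\qquad\text{so that}\qquad\mathbb E|\xi|^\beta\le C2^{j(\beta-1)}\nu_j(x)^\beta.$$
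By Lemma 2.2, its estimation error has $\mathbb L^{p\rho}(\mathbb P)$ norm at most $C(2^j/n)^\alpha\nu_j(x)$. The minimizing property of $\hat c_I$ gives
$$c|\hat c_I-c_I|\le|G_I\hat c_I-B_I|\le2\big(M_0\|\hat G_I-G_I\|+|\hat B_I-B_I|\big).$$
Finally, $|\hat u_j(x)-u_j(x)|\le C2^{jm}|\hat c_I-c_I|$. $\square$

**Proof of Theorem 3.2.** Write $z_j=\hat d_j-d_j$ and $\Delta_j=\tilde d_j-d_j$. Then
$$\tilde u-\varphi^{(m)}=\sum_{j\le J}\Delta_j+(u_J-\varphi^{(m)}).$$
Since $\alpha\theta\le s$ and $\alpha\theta'\le s-1/q+1/p$, the last term has norm at most $Cn^{-s_*}\le Cv_n$.

*Upper bound outside the critical case.* We argue by interpolation, in the spirit of Nemirovski (1985) and Donoho *et al.* (1995). Proposition 3.1 and Minkowski's integral inequality give
$$\big(\mathbb E\|z_j\|_\rho^{p\rho}\big)^{1/(p\rho)}\le Cn^{-\alpha}2^{j\gamma}.$$
Since $d_j$ belongs to the set onto which $\hat d_j$ is projected,
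$$\|\Delta_j\|_\rho\le2\|z_j\|_\rho,\qquad\|\Delta_j\|_q\le2M_12^{-js}.$$
For $\lambda\in[0,1]$, let $1/p_\lambda=\lambda/\rho+(1-\lambda)/q$. By Lemma 2.1(i) and Hölder's inequality,
$$\|\Delta_j\|_p\le C2^{j(1/p_\lambda-1/p)_+}\|\Delta_j\|_\rho^\lambda\|\Delta_j\|_q^{1-\lambda}.$$
Hence $(\mathbb E\|\Delta_j\|_p^p)^{1/p}\le Cn^{-\alpha\lambda}2^{j\Phi(\lambda)}$, where
$$\Phi(\lambda)=\max\big\{(s+\gamma)(\lambda-\theta),\ (s-1/q+1/\rho+\gamma)(\lambda-\theta')\big\}.$$

The function $\Phi$ vanishes at $\lambda_*=\min(\theta,\theta')\in(0,1)$. If $p\ne p_0$, only one branch is active near $\lambda_*$. If $p=p_0$ and $q=\rho$, the two branches coincide. In either case $\Phi(\lambda)=S(\lambda-\lambda_*)$ for $|\lambda-\lambda_*|\le\epsilon$, with constants $S,\epsilon>0$. Taking $\lambda=\lambda_*\pm\epsilon$ gives
$$(\mathbb E\|\Delta_j\|_p^p)^{1/p}\le Cn^{-\alpha\lambda_*}\min\big\{(n^{-\alpha}2^{jS})^\epsilon,(n^{-\alpha}2^{jS})^{-\epsilon}\big\}.$$
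The sum over $j$ is at most $Cn^{-\alpha\lambda_*}=Cv_n$.

*Upper bound in the critical case.* Here we sum over the levels before integrating in $x$. Let
$$d^*=\max_{j\le J}2^{js}|d_j|,\qquad\nu^*=\max_{j\le J}\nu_j.$$
Proposition 3.1(ii) and Hölder's inequality give $\|d^*\|_q\le M_1\ell$. We also have $\|\nu^*\|_\rho\le C\ell'$. For $\rho>2$, this is Doob's inequality in $\mathbb L^{\rho/2}$ for the dyadic martingale $(\nu_j^2)$. For $\rho\le2$, it follows from $(\nu^*)^\rho\le\sum_{j\le J}\nu_j^\rho$.

Set
$$Z=\big(d^*/(M_1\ell)\big)^q+(\nu^*/\ell')^\rho,$$
omitting the first term if $q=\infty$. Then $\int Z\le C$. Fix $x$ and put $y_j=Z(x)/\zeta_j$. By (3.2) and Proposition 3.1,
$$|d_j(x)|\le\tau_jy_j^{1/q},\qquad\big(\mathbb E|z_j(x)|^{p\rho}\big)^{1/(p\rho)}\le C\tau_jy_j^{1/\rho}. \tag{4.4}$$

For real numbers $A$ and $B$,
$$|\operatorname{clip}_\tau(A+B)-B|\le\min(|A|,2\tau)+(|B|-\tau)_+. \tag{4.5}$$
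With $\tau=\tau_j$, the left side equals $|\Delta_j(x)|$ if we take $(A,B)=(z_j(x),d_j(x))$ when $\rho<q$, and $(A,B)=(d_j(x),z_j(x))$ when $q<\rho$.

Let $p_-=\min(q,\rho)$ and $p_+=\max(q,\rho)$, so that $p_-<p<p_+$. By (4.4), the first term on the right of (4.5) has $\mathbb L^p(\mathbb P)$ norm at most $C\tau_j\min(y_j^{1/p_-},1)$. The second term vanishes if $q=\infty$. Otherwise it is bounded both by $|B|$ and by $\tau_j(|B|/\tau_j)^{p_+/p_-}$. When $B$ is random, the last bound calls for a moment of order $p\rho/q\le p\rho$, which (4.4) provides. Altogether,
$$(\mathbb E|\Delta_j(x)|^p)^{1/p}\le C\tau_j\min\big(y_j^{1/p_-},y_j^{1/p_+}\big).$$

The weighted geometric mean of the two expressions in (3.2) gives
$$\tau_j=W\zeta_j^{1/p},\qquad W=(M_1\ell)^{1-\theta}(\ell'n^{-\alpha})^\theta.$$
Also, $(\zeta_j)$ is a geometric sequence whose ratio is fixed and differs from $1$. Therefore
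$$\sum_{j\le J}(\mathbb E|\Delta_j(x)|^p)^{1/p}\le CWZ(x)^{1/p}\sum_j\min\big(y_j^{1/p_--1/p},y_j^{1/p_+-1/p}\big)\le CWZ(x)^{1/p}.$$
Minkowski's inequality and integration in $x$ yield $\mathbb E\|\sum_j\Delta_j\|_p^p\le CW^p$. Since $W\asymp v_n(\ell')^\theta$, the theorem follows. $\square$

**Proof of Corollary 3.1.** (i) If $\rho=p\ge2$, then $\alpha=1/2$ and the case is not critical. Moreover $\min(\theta,\theta')=s_*/(s_*+m+1/2)$, which gives (1.1).

Now let $q<p$. If $\rho>p$, both $\theta$ and $\theta'$ exceed $s_*/(s_*+m+1/2)$. If $2\le\rho<p$, then $\theta'$ is below this value. If $\rho<2$, then $\alpha<1/2$ and $\alpha+1/\rho=1\ge1/2+1/p$, so $\alpha\theta'$ is again smaller than the exponent in (1.1).

(ii) If $\kappa<2-a$, then $\alpha<1/2$ and $\alpha\theta<s/(2s+2m+1)$. If $\kappa\ge2-a$, then $\alpha=1/2$ and
$$p_0=\frac{\kappa(2s+2m+1)}{(2-a)s}.$$
In this case $v_n=n^{-s/(2s+2m+1)}$ exactly when $p\le p_0$. The exceptional case of Theorem 3.2 is the one that was excluded. $\square$

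**Proof of Theorem 3.3.** Choose $2^j\asymp n^{1/(2s_*+2m+1+2/\kappa-2/p)}$, so that
$$2^{-js_*}\asymp n^{-1/2}2^{j(m+1/2+1/\kappa-1/p)}. \tag{4.6}$$

*Upper bound.* Here $G_I$ is the identity. Estimate $c_I=B_I$ by the sample mean $\bar B_I$, and let $\bar u_j=(e_I^\top\bar B_I)^{(m)}$ on $I$. This estimator is linear. Put $L_I=2^j\mathbb E(|V|^\kappa\mathbf 1_I(U))$, so that $\sum_I2^{-j}L_I\le L$. The inequality of Rosenthal (1970) gives
$$\mathbb E|\bar B_I-B_I|^\kappa\le C\big((2^j/n)^{\kappa-1}+(2^j/n)^{\kappa/2}\big)L_I\le C(2^j/n)^{\kappa/2}L_I.$$
Thus $(\mathbb E\|\bar u_j-u_j\|_\kappa^\kappa)^{1/\kappa}\le Cn^{-1/2}2^{j(m+1/2)}$. Lemma 2.1(i), Proposition 3.1(ii) and (4.6) give the upper bound, including the bound for $R$ when $\kappa=p$.

*Lower bound.* Select a set $\mathcal K$ of interior wavelets of level $j$ with disjoint supporting intervals $I_k$. Take $|\mathcal K|\asymp2^j$ if $q\ge p$, and $|\mathcal K|=1$ if $q<p$. Let $\eta=2^{-j}|\mathcal K|$ and $t=c_12^{-js}\eta^{-1/q}$, so that $t\eta^{1/p}\asymp2^{-js_*}$.

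Define $\Lambda_k(u)=2^j\int u(x)\psi(2^jx-k)dx$. By Hölder's inequality,
$$\|u\|_p\ge\frac{c\,\eta^{1/p}}{|\mathcal K|}\sum_{k\in\mathcal K}|\Lambda_k(u)|,\qquad\|u\|_p\ge c2^{-j/p}|\Lambda_k(u)|. \tag{4.7}$$
For a linear estimator, $\Lambda_k(\hat u)=\sum_ia_{k,i}Y_i$, where the $a_{k,i}$ depend only on the design $X=(X_1,\dots,X_n)$. Put
$$\Gamma_k=2^{-jm}\sum_ia_{k,i}\Psi(2^jX_i-k).$$

Let the $\xi_i$ be i.i.d. with density $\chi_0$, independent of $X$. Consider first
$$Y_i=\varphi_\omega(X_i)+\xi_i,\qquad\varphi_\omega(x)=t2^{-jm}\sum_{k\in\mathcal K}\omega_k\Psi(2^jx-k).$$
These laws belong to $\mathcal G_1$ for small $c_1$. Averaging over independent uniform signs $\omega_k$ and over the noise gives
$$\mathbb E\big(\omega_k\Lambda_k(\hat u-\varphi_\omega^{(m)})\,\big|\,X\big)=t(\Gamma_k-1).$$
If $\mathbb E|\Gamma_k-1|\ge1/8$ for all $k$, then (4.7) bounds the maximal risk below by $c2^{-js_*}$.

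Otherwise, fix $k$ with $\mathbb E|\Gamma_k-1|<1/8$. By Markov's inequality, with probability at least $1/2$ we have $\Gamma_k\ge1/2$ and at most $4n|I_k|$ design points lie in $I_k$. On this event, the Cauchy–Schwarz inequality gives
$$\sum_{i:X_i\in I_k}a_{k,i}^2\ge c2^{j(2m+1)}/n.$$
Now let $Y_i=|I_k|^{-1/\kappa}\xi_i$ if $X_i\in I_k$, and $Y_i=\xi_i$ otherwise. This law belongs to $\mathcal G_1$, has $\varphi\equiv0$, and has the same design distribution. The $\mathbb L^1$ and $\mathbb L^2$ norms of linear combinations of the $\xi_i$ are equivalent, so (4.7) gives
$$\mathbb E\|\hat u\|_p\ge c2^{-j/p}2^{j/\kappa}2^{j(m+1/2)}n^{-1/2}.$$
By (4.6), this is again at least $c2^{-js_*}$. $\square$

**Proof of Proposition 3.2.** Choose $2^j\asymp n^{(1-1/\kappa)/(s-1/q+m+1)}$. Let
$$\varphi_1(x)=c_12^{-j(s-1/q+m)}\Psi(2^jx-k),$$
with $k$ chosen so that the supporting interval $I$ is interior. Set $g_1(x,y)=\chi_0(y-\varphi_1(x))$. For small $c_1$, we have $g_1\in\mathcal G$ and $|V|\le3/4$.

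Put $\pi=1/(n|I|)$ and $T=n^{1/\kappa}/6$. Then $\pi\le1$ and $\pi T\asymp2^{-j(s-1/q+m)}$. Hence $e(x)=-(1-\pi)\varphi_1(x)/(\pi T)$ lies in $[-1,1]$ for small $c_1$. Let $g_0=g_1$ for $x\notin I$, and for $x\in I$ let
$$g_0(x,\cdot)=(1-\pi)g_1(x,\cdot)+\pi\Big(\frac{1+e(x)}2\chi_T+\frac{1-e(x)}2\chi_{-T}\Big).$$
Under $g_0$ we have $h\equiv1$, $\varphi\equiv0$ and $\mathbb E|V|^\kappa\le3/4+4^{-\kappa}\le1$.

Since $w$ is bounded and $\iint|g_0-g_1|\le2/n$, (4.1) applies. Therefore
$$R(\hat u,g_0)+R(\hat u,g_1)\ge c\|\varphi_1^{(m)}\|_p\ge c2^{-j(s-1/q+1/p)},$$
which is the stated bound. $\square$
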